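\documentclass[11pt,a4paper,reqno]{amsart}
\usepackage{amsmath,amsthm,amsfonts,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\DeclareMathOperator{\Argmin}{Argmin}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\diam}{diam}

\begin{document}

\title[Descent curves in finite-dimensional Hadamard spaces]
{Descent Curves and the Proximal Point Algorithm for Quasi-convex Functions in Finite-Dimensional Hadamard Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper concerns descent along a decreasing family of closed convex sets in a Hadamard space of finite geometric dimension. We prove that the distance between two continuous descent curves is nonincreasing, although such curves may have infinite $p$-variation for every $p$. As a consequence, on a locally compact finite-dimensional Hadamard space, every proper lower semicontinuous quasi-convex function with a minimum point generates a canonical flow of nonexpansive retractions onto its sub-level sets, parametrized by the level. As the step sizes tend to zero, proximal sequences follow this flow uniformly in the number of iterations. Local compactness can be replaced by a total boundedness condition on the family of sub-level sets. The contraction theorem and the approximation theorem both fail on a compact convex subset of a Hilbert space.
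\end{abstract}

\maketitle

\section{Introduction}

Quasi-convexity is a property of the sub-level sets of a function, and so it makes sense in every geodesic space. On a Riemannian manifold the gradient lines of a smooth function are also determined by the sub-level sets, away from critical points. It is natural to ask whether, in a metric space of nonpositive curvature, the sub-level sets of a quasi-convex function determine a path of descent from each point all the way to a minimum point.

This question underlies the proximal point algorithm of Martinet \cite{mar} and Rockafellar \cite{ro}. For convex functions on Hadamard spaces, Ba\v c\'ak \cite{bac1} proved that the algorithm $\Delta$-converges when a minimum point exists, and its limit for small steps is the gradient flow of Mayer \cite{may}. Khatibzadeh and Mohebbi \cite{km} studied the algorithm for functions which are quasi-convex and weakly convex. They observed that each step is the metric projection onto a sub-level set, and deduced $\Delta$-convergence. Their results leave open which curve the iterates follow, and which minimum point they select, when the steps become small.

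The usual approach to such questions rests on finite length. Moreau \cite{mor} treated successive projections onto convex sets of bounded retraction in Hilbert spaces. In $\mathbb R^n$ bounded descent curves are rectifiable, by Manselli and Pucci \cite{mp} and Daniilidis, David, Durand-Cartagena and Lemenant \cite{dddl}. In that setting Longinetti, Manselli and Venturi \cite{lmv} proved existence, uniqueness and stability of descent curves, and Daniilidis, Drusvyatskiy and Lewis \cite{ddl} constructed descent curves which pass the non-minimizing critical points; see also \cite{ds}. Ohta \cite{oh} and Lebedeva, Ohta and Zolotov \cite{loz} proved rectifiability in CAT(0) spaces under additional conditions on the local geometry. Without such conditions rectifiability fails, already for a Lipschitz and weakly convex function on a locally compact space of dimension two (Proposition \ref{rough}).

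Our aim is to show that finite dimension can take the place of finite length. Section 2 collects the facts on Hadamard spaces and dimension which we need. In Section 3 we prove that, in every finite-dimensional Hadamard space, two continuous descent curves never move apart. It follows that a Hausdorff continuous decreasing family of closed convex sets carries exactly one flow of nonexpansive retractions. The proof estimates no lengths. From two curves which move apart it constructs compact sets of arbitrarily large dimension. Its use of minimum points of weighted sums of distance functions is inspired by the barycentric simplices of Kleiner \cite{kl}, and its use of nearly orthogonal distance functions by the strainers of \cite{bgp}.

Section 4 treats lower semicontinuous quasi-convex functions with a minimum point on a finite-dimensional Hadamard space. We impose a compactness condition which always holds when the space is locally compact. We construct the descent flow and prove that proximal sequences with small steps follow it for all times. For pseudo-convex functions and constant step size, the selected minimum point converges, as the step size tends to zero, to a nonexpansive function of the initial point. The flow is parametrized by the level rather than by time, and we obtain no rate of convergence. Section 5 contains the nonrectifiable example, and shows that finite dimension cannot be replaced by compactness.

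\section{Preliminaries and Basic Facts}

A Hadamard space is a complete geodesic metric space $(X,d)$ in which
\[
d^2(z,(1-t)x\oplus ty)\le(1-t)d^2(z,x)+td^2(z,y)-t(1-t)d^2(x,y).
\]
Here $(1-t)x\oplus ty$ is the point of the segment $[x,y]$ at distance $td(x,y)$ from $x$. Thus $d^2(z,\cdot)$ is $1$-strongly convex. We use the following standard facts \cite{bac2,bh}. Geodesics depend continuously on their endpoints, and the distance to a closed convex set is a convex function. A continuous, nonnegative, $\alpha$-strongly convex function $F$ has a unique minimum point $m$ on each nonempty closed convex set, and $F\ge F(m)+\alpha d^2(m,\cdot)$ on that set. The Cauchy--Schwarz inequality for the quasi-linearization of Berg and Nikolaev \cite{bn} reads
\begin{equation}\label{cs}
|d^2(a,z)-d^2(a,z')-d^2(b,z)+d^2(b,z')|\le 2d(a,b)d(z,z').
\end{equation}
The metric projection $P_C$ onto a nonempty closed convex set $C$ is nonexpansive, is constant on each segment $[x,P_Cx]$, and satisfies
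\begin{equation}\label{pyth}
d^2(x,P_Cx)+d^2(P_Cx,z)\le d^2(x,z),\qquad z\in C.
\end{equation}
We write $e(A,A')=\sup_{x\in A}d(x,A')$ and $d_H(A,A')=\max\{e(A,A'),e(A',A)\}$.

\begin{definition}
The dimension $\dim X$ of a Hadamard space $X$ is the supremum of the covering dimensions of its compact subsets.
\end{definition}

By \cite[Theorem A]{kl} this is the geometric dimension of $X$. It may be finite without $X$ being locally compact. An ultralimit of pointed Hadamard spaces is a Hadamard space \cite{bh}. We also need the following result \cite[Lemma 11.1]{ly}, which can be deduced from the characterization of dimension by Jung's inequality \cite[Theorem 1.3]{cl}.

\begin{proposition}\label{ultra}
An ultralimit of pointed Hadamard spaces of dimension at most $n$ has dimension at most $n$.
\end{proposition}

\begin{lemma}\label{cube}
Let $Q\subset\mathbb R^N$ be a product of $N$ nondegenerate compact intervals, and let $\sigma:Q\to X$ be continuous. If opposite faces of $Q$ have disjoint images, then $\dim X\ge N$.
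\end{lemma}

\begin{proof}
Otherwise $\sigma(Q)$ has arbitrarily fine finite open covers in which each point belongs to at most $N$ members. The preimage of a sufficiently fine one is an open cover of $Q$ in which no member meets two opposite faces. By Lebesgue's covering theorem \cite{hw}, such a cover has $N+1$ members with a common point, a contradiction.
\end{proof}

Let $f:X\to]-\infty,+\infty]$ be proper, that is, $D(f):=\{f<+\infty\}\neq\varnothing$, and put $L_r=\{f\le r\}$. The function $f$ is lower semicontinuous (lsc) and quasi-convex iff every $L_r$ is closed and convex. A point $x\in D(f)$ is critical if
\[
\limsup_{y\to x}\frac{\max\{f(x)-f(y),0\}}{d(x,y)}=0.
\]
For the pseudo-convex functions of \cite{km}, every critical point is a minimum point \cite[Proposition 2.5]{km}. This is the only property of pseudo-convexity which we use.

\begin{definition}
For $\lambda>0$ let $J_\lambda x$ be the set of minimum points of $f+\frac1{2\lambda}d^2(x,\cdot)$. A proximal sequence with step sizes $\lambda_k>0$ is a sequence with $x_0\in D(f)$ and $x_{k+1}\in J_{\lambda_k}x_k$.
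\end{definition}

If $f$ is proper, lsc, quasi-convex and bounded below, then $J_\lambda x\ne\varnothing$. Indeed, a minimizing sequence is bounded, hence has a $\Delta$-convergent subsequence, and both terms are $\Delta$-lower semicontinuous. We do not assume weak convexity, so $J_\lambda x$ may contain several points. The next observation is essentially \cite[Lemma 3.3]{km}.

\begin{lemma}\label{resolvent}
Let $f$ be lsc and quasi-convex, $x\in D(f)$ and $y\in J_\lambda x$. Then $d^2(x,y)\le2\lambda(f(x)-f(y))$ and $y=P_{L_{f(y)}}x$.
\end{lemma}

\begin{proof}
Compare $y$ first with $x$, and then with an arbitrary point of $L_{f(y)}$.
\end{proof}

\section{Descent Curves}

By a nested family we mean a family $(C_t)$ of nonempty closed convex subsets of a Hadamard space $X$, indexed by a compact interval, such that $C_t\subset C_s$ for $s\le t$.

\begin{definition}
Let $\delta\ge0$. A $\delta$-descent path for $(C_t)$ is a map $t\mapsto x(t)\in C_t$, defined on a compact subinterval, such that
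\begin{equation}\label{fejer}
d(x(t),z)\le d(x(s),z)+\delta\qquad\text{for all }s\le t\text{ and }z\in C_t.
\end{equation}
A descent curve is a continuous $0$-descent path.
\end{definition}

For a differentiable curve in a Hilbert space, \eqref{fejer} with $\delta=0$ is the integrated form of Moreau's condition that $-x'(t)$ be normal to $C_t$ at $x(t)$. The following theorem is the basis of the paper.

\begin{theorem}\label{contraction}
Let $X$ be a Hadamard space with $\dim X<\infty$, and let $x,y$ be descent curves, on the same interval, for a nested family $(C_t)$. Then $t\mapsto d(x(t),y(t))$ is nonincreasing.
\end{theorem}

\begin{proof}
Suppose not. Fix an integer $N\ge1$ and put $\kappa=5^{-N-2}$. We shall prove that $\dim X\ge N$. Set
\begin{align*}
\Phi_t(z)&=d^2(x(t),z)+d^2(y(t),z),\\
\omega(s,t)&=2d(x(s),x(t))+2d(y(s),y(t)).
\end{align*}
Each $\Phi_t$ is $2$-strongly convex, and $\min\Phi_t=\frac12d^2(x(t),y(t))$. By \eqref{cs} and \eqref{fejer},
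\begin{equation}\label{phi}
\Lip(\Phi_s-\Phi_t)\le\omega(s,t),\qquad \Phi_t\le\Phi_s\ \text{ on }C_t\quad(s\le t).
\end{equation}
For a nonnegative convex Lipschitz function $G$, let $m_G(t)$ be the minimum point of $\Phi_t+G$ on $X$. Adding the quadratic growth inequalities at two such minimum points gives
\begin{equation}\label{mcont}
4d(m_G(s),m_{G'}(t))\le\omega(s,t)+\Lip(G-G').
\end{equation}
In particular $m_G(t)$ and $\min(\Phi_t+G)$ are continuous in $t$.

\medskip
\emph{Step 1: successive perturbations.} We construct points $q_1,\dots,q_N$, weights $\varepsilon_0=1$ and $0<\varepsilon_j\le\kappa\varepsilon_{j-1}$, and times $s_k<u_k$ for $0\le k\le N$. With the notation
\[
g_i=d(q_i,\cdot),\quad G_k=\sum_{i=1}^k\varepsilon_ig_i,\quad \mu_k(t)=\min(\Phi_t+G_k),\quad p_k=m_{G_k}(s_k),
\]
they will satisfy the following conditions for each $k$:
\begin{itemize}
\item[(a)] $\mu_k(u)>\mu_k(s_k)$ for all $u\in(s_k,u_k]$;
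\item[(b)] $q_1,\dots,q_k\in C_{u_k}$;
\item[(c)] for $1\le j\le k$ and $h\in\{\Phi_{s_k},g_1,\dots,g_{j-1}\}$,
\[
h(q_j)-h(p_k)<\kappa\varepsilon_{j-1}d(p_k,q_j).
\]
\end{itemize}
The strict inequality in (c) forces $q_j\ne p_k$.

By assumption there are $s<u_0$ with $\mu_0(s)<\mu_0(u_0)$. Let $s_0$ be the last minimum point of $\mu_0$ on $[s,u_0]$. This settles the case $k=0$.

Suppose that stage $k<N$ is complete, and write $s=s_k$, $p=p_k$. Choose $u\in(s,u_k]$ with $\omega(s,u)<\kappa\varepsilon_k$. Let $q=q_{k+1}$ be the minimum point of $\Phi_u$ on the closed convex set
\[
K=\{z\in X:\ g_i(z)\le g_i(p)\ \text{ for }1\le i\le k\},
\]
which contains $p$. The points $x(u),y(u),q_1,\dots,q_k$ lie in $C_u$. Hence $P_{C_u}$ maps $K$ into $K$ and does not increase $\Phi_u$. By uniqueness of the minimum point, $q\in C_u$. Now \eqref{phi} and (a) give
\[
(\Phi_s+G_k)(q)\ge(\Phi_u+G_k)(q)\ge\mu_k(u)>\mu_k(s)=(\Phi_s+G_k)(p),
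\]
so $q\ne p$. Since $\Phi_u(q)\le\Phi_u(p)$, the first part of \eqref{phi} yields
\[
\Phi_s(q)-\Phi_s(p)\le\omega(s,u)d(p,q)<\kappa\varepsilon_kd(p,q).
\]
Also $g_i(q)-g_i(p)\le0<\kappa\varepsilon_kd(p,q)$ for $i\le k$. Thus the inequalities of (c) hold at $(s,p)$ for all $j\le k+1$. They are strict and finite in number. So they remain true when $(s,p)$ is replaced by any $(t,z)$ in some neighborhood $U$ of $(s,p)$.

By \eqref{mcont} we can choose $u_{k+1}\in(s,u]$ so close to $s$, and then $\varepsilon_{k+1}\in(0,\kappa\varepsilon_k]$ so small, that $(t,m_{G_{k+1}}(t))\in U$ for all $t\in[s,u_{k+1}]$. In view of (a), we can require at the same time that
\[
\mu_{k+1}(s)\le\mu_k(s)+\varepsilon_{k+1}d(p,q)<\mu_k(u_{k+1})\le\mu_{k+1}(u_{k+1}).
\]
Let $s_{k+1}$ be the last minimum point of $\mu_{k+1}$ on $[s,u_{k+1}]$. Then $s_{k+1}<u_{k+1}$, and (a), (b), (c) hold for $k+1$.

\medskip
\emph{Step 2: an $N$-dimensional box.} Write $p=p_N$ and $\Phi=\Phi_{s_N}$. Put $r_j=5^jr$ and $R=r_1+\dots+r_N$, where $r>0$ is so small that $2R\le d(p,q_j)$ for all $j$. By the choice of $\kappa$,
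\begin{equation}\label{sizes}
6\kappa R<\frac{r_j}4,\qquad \sum_{i<j}r_i<\frac{r_j}4\qquad(1\le j\le N).
\end{equation}
Let $\tau\in Q:=\prod_{j=1}^N[0,r_j]$. Put $z_{N+1}=p$, and for $j=N,\dots,1$ let $z_j$ be the point of $[z_{j+1},q_j]$ at distance $\tau_j$ from $z_{j+1}$. All these points are within distance $R$ of $p$. Hence $d(z_{j+1},q_j)\ge\frac12d(p,q_j)\ge\tau_j$, and $\sigma(\tau):=z_1$ defines a continuous map $Q\to X$.

Fix $j$, and let $h\in\{\Phi,g_1,\dots,g_j\}$. For $l>j$ we have $z_l=(1-\theta)z_{l+1}\oplus\theta q_l$ with $\theta\le2\tau_l/d(p,q_l)$. By convexity, (c), and $\varepsilon_{l-1}\le\varepsilon_j$,
\[
h(z_l)-h(p)\le(1-\theta)\big(h(z_{l+1})-h(p)\big)+2\kappa\varepsilon_j\tau_l.
\]
Applying this for $l=N,\dots,j+1$, we get
\begin{equation}\label{upper}
h(z_{j+1})-h(p)\le2\kappa\varepsilon_jR.
\end{equation}
On the other hand, $p$ minimizes $\Phi+G_N$, so
\[
0\le\Phi(z_{j+1})-\Phi(p)+\sum_{i=1}^N\varepsilon_i\big(g_i(z_{j+1})-g_i(p)\big).
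\]
Use \eqref{upper} for $\Phi$ and for the $g_i$ with $i<j$. For $i>j$ use $g_i(z_{j+1})-g_i(p)\le R$. Since $\sum_{i\ge0}\varepsilon_i\le2$ and $\sum_{i>j}\varepsilon_i\le2\kappa\varepsilon_j$, we obtain
\[
0\le\varepsilon_j\big(g_j(z_{j+1})-g_j(p)\big)+6\kappa\varepsilon_jR.
\]
Together with \eqref{upper} for $h=g_j$, this gives $|g_j(z_{j+1})-g_j(p)|\le6\kappa R$. Finally, $g_j(z_j)=g_j(z_{j+1})-\tau_j$ and $d(z_1,z_j)\le\sum_{i<j}r_i$. By \eqref{sizes},
\[
|g_j(p)-g_j(\sigma(\tau))-\tau_j|<\frac{r_j}2 .
\]
Therefore the faces $\tau_j=0$ and $\tau_j=r_j$ have disjoint images. Lemma \ref{cube} gives $\dim X\ge N$. Since $N$ is arbitrary, this is a contradiction.
\end{proof}

A modulus is a nondecreasing function $\nu:[0,1]\to[0,\infty)$ with $\nu(h)\to0$ as $h\to0$. A nested family $(C_t)_{t\in[0,1]}$ has modulus $\nu$ if $d_H(C_s,C_t)\le\nu(|t-s|)$. Every Hausdorff continuous nested family has a modulus. Taking $z=P_{C_t}x(s)$ in \eqref{fejer}, we see that its $\delta$-descent paths satisfy
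\begin{equation}\label{equi}
d(x(s),x(t))\le2\nu(|t-s|)+\delta .
\end{equation}
In particular its $0$-descent paths are continuous.

\begin{lemma}\label{stability}
For every $n$, every modulus $\nu$ and every $\varepsilon>0$ there is $\delta=\delta(n,\nu,\varepsilon)>0$ with the following property. Let $\dim X\le n$, let $(C_t)_{t\in[0,1]}$ be a nested family with modulus $\nu$, and let $x,y$ be $\delta$-descent paths on $[0,T]$ with $x(0)=y(0)$. Then $d(x(T),y(T))\le\varepsilon$.
\end{lemma}

\begin{proof}
Otherwise there are counterexamples $X_j,(C^j_t),x_j,y_j,T_j$ with $\delta_j\to0$. Choose $h\in(0,1]$ with $8\nu(h)\le\varepsilon$. After passing to a subsequence, there is $T\ge0$ with $T\le T_j\le T+h$ for all $j$. By \eqref{equi}, $d(x_j(T),y_j(T))\ge\varepsilon/2-2\delta_j$.

Let $X$ be an ultralimit of $(X_j,x_j(0))$. By Proposition \ref{ultra}, $\dim X\le n$. Let $C_t$ consist of the points of $X$ represented by sequences $z_j\in C_t^j$. These sets form a nested family. By \eqref{equi}, the sequences $x_j(t)$ and $y_j(t)$ define continuous curves $x,y:[0,T]\to X$. Inequality \eqref{fejer} passes to the limit with $\delta=0$, so these are descent curves. They satisfy $x(0)=y(0)$ and $d(x(T),y(T))\ge\varepsilon/2$, contrary to Theorem \ref{contraction}.
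\end{proof}

\begin{theorem}\label{flow}
Let $X$ be a Hadamard space with $\dim X\le n$, and let $(C_t)_{t\in[0,1]}$ be a nested family with modulus $\nu$.
\begin{itemize}
\item[(i)] There is exactly one family of nonexpansive retractions $R_t:C_0\to C_t$ such that $R_tR_s=R_t$ for $s\le t$. For $x\in C_0$, the curve $t\mapsto R_tx$ is the only descent curve on $[0,1]$ starting at $x$.
\item[(ii)] Let $0=t_0\le t_1\le\dots\le1$, $x_0\in C_0$ and $x_k=P_{C_{t_k}}x_{k-1}$. If $d(x_{k-1},x_k)\le\delta(n,\nu,\varepsilon)$ for all $k$, then $d(x_k,R_{t_k}x_0)\le\varepsilon$ for all $k$.
\end{itemize}
\end{theorem}

\begin{proof}
Consider a sequence of projections as in (ii), with steps of length at most $\delta$. For $t\in[0,t_k]$ put $x(t)=x_i$, where $i$ is the least index with $t_i\ge t$. Then $x(t)\in C_t$ and $x(t_k)=x_k$. If $z\in C_t$ and $l<i$, then $z\in C_{t_{i-1}}$, and
\[
d(x_i,z)\le d(x_{i-1},z)+\delta\le d(x_l,z)+\delta .
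\]
So $x(\cdot)$ is a $\delta$-descent path.

For the partition $t_k=k/m$, the steps have length at most $\nu(1/m)$. By Lemma \ref{stability}, the corresponding paths from $x\in C_0$ converge uniformly as $m\to\infty$. The limit is a $0$-descent path, hence a descent curve, and we denote it by $t\mapsto R_tx$. By Theorem \ref{contraction} it is unique and $R_t$ is nonexpansive. If $x\in C_t$, then \eqref{fejer} with $s=0$ and $z=x$ gives $R_tx=x$. The descent curves $t\mapsto R_tx$ and $t\mapsto R_tR_sx$ agree at $t=s$, hence for all $t\ge s$.

If $(R'_t)$ is another family as in (i), then for $s\le t$ and $z\in C_t$,
\[
d(R_t'x,z)=d(R_t'R_s'x,R_t'z)\le d(R_s'x,z).
\]
So $t\mapsto R'_tx$ is a $0$-descent path from $x$, and $R'_t=R_t$. Part (ii) is Lemma \ref{stability}, applied to the path $x(\cdot)$ above and to $t\mapsto R_tx_0$.
\end{proof}

\section{Proximal Point Algorithm}

In this section $X$ is a Hadamard space, and $f:X\to]-\infty,+\infty]$ is proper, lsc and quasi-convex with $\Argmin f\ne\varnothing$. We fix $o\in\Argmin f$ and write $r_*=\min f$. The letter $B$ denotes a closed ball centered at $o$. We use the following condition.

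\begin{itemize}
\item[(C)] For every $B$ and every $r_0\ge r_*$, the family $\{L_r\cap B:\ r_*\le r\le r_0\}$ is totally bounded with respect to $d_H$.
\end{itemize}

The nonempty closed subsets of a compact metric space form a compact space for $d_H$. Hence (C) holds for every $f$ if $X$ is locally compact, and for every $X$ if $f$ has compact sub-level sets. It does not require continuity of $f$ or of $r\mapsto L_r$. In particular, $f$ may have non-global local minima.

Since $o\in L_r$, the projection $P_{L_r}$ maps $B$ into $B$. So it agrees on $B$ with $P_{L_r\cap B}$.

\begin{lemma}\label{fill}
Assume {\rm(C)}, and fix $B$ and $r_0\ge r_*$ with $L_{r_0}\cap B\ne L_{r_*}\cap B$. There are a Hausdorff continuous nested family $(C_t)_{t\in[0,1]}$ and a nonincreasing map $\vartheta:[r_*,r_0]\to[0,1]$ such that
\[
C_{\vartheta(r)}=L_r\cap B,\qquad\vartheta(r_0)=0,\qquad\vartheta(r_*)=1 .
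\]
They can be chosen with the following property. Let $E$ be the closure of the range of $\vartheta$, and let $(a,b)$ be a component of $[0,1]\setminus E$. Then $P_{C_b}P_{C_t}=P_{C_b}$ on $C_a$ for all $t\in[a,b]$.
\end{lemma}

\begin{proof}
Let $\mathcal C$ be the closure of the family in (C), in the complete metric space of nonempty closed subsets of $B$. It is compact. Its members are convex and are totally ordered by inclusion, because both properties pass to Hausdorff limits. Take a dense sequence $(A_i)$ in $\mathcal C$ and put $\chi(A)=\sum_i2^{-i}e(A_i,A)$. This function is continuous and vanishes at the largest member. If $A'\subsetneq A$, then $\chi(A')>\chi(A)$, as one sees by taking $A_i$ close to $A$. After multiplication by a constant, $\chi$ is therefore an order reversing homeomorphism of $\mathcal C$ onto a compact set $E\subset[0,1]$ containing $0$ and $1$.

Put $\vartheta(r)=\chi(L_r\cap B)$, and $C_t=\chi^{-1}(t)$ for $t\in E$. On a component $(a,b)$ of $[0,1]\setminus E$ put
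\[
C_t=\{z\in C_a:\ d(z,C_b)\le\rho_t\},\qquad\rho_t=\frac{b-t}{b-a}\,d_H(C_a,C_b).
\]
These sets are closed and convex, and the formula also holds for $t=a,b$. For $y\in C_a$, the point $P_{C_t}y$ is the point of $[y,P_{C_b}y]$ at distance $\min\{\rho_t,d(y,C_b)\}$ from $P_{C_b}y$. This proves the last assertion, and shows that $d_H(C_s,C_t)\le|\rho_s-\rho_t|$ on $[a,b]$. The family is continuous on $E$ and on each $[a,b]$. Being nested, it is continuous on $[0,1]$.
\end{proof}

For a finite set of levels $\Lambda=\{r_1>\dots>r_m\}\subset[r_*,\infty)$, put
\[
\Pi_\Lambda=P_{L_{r_m}}\circ\dots\circ P_{L_{r_1}}.
\]

\begin{theorem}\label{generation}
Let $X$ be a finite-dimensional Hadamard space, and let $f$ be a proper, lsc and quasi-convex function which has a minimum point and satisfies {\rm(C)}. Then for all $r\ge r_*$ and $x\in D(f)$ the strong limit
\[
S_rx=\lim_\Lambda\Pi_\Lambda x
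\]
exists, where $\Lambda$ runs through the finite sets with $\min\Lambda=r$, directed by inclusion. Each $S_r$ is a nonexpansive retraction of $D(f)$ onto $L_r$, and $S_{r'}S_r=S_{r'}$ for $r_*\le r'\le r$. In particular $S_{r_*}$ is a nonexpansive retraction onto $\Argmin f$.
\end{theorem}

\begin{proof}
Choose $B$ and $r_0\ge r$ with $x\in L_{r_0}\cap B$. If this set consists of minimum points, all the projections fix it pointwise. Otherwise take the family of Lemma \ref{fill}, a modulus $\nu$ for it, and the retractions $R_t$ of Theorem \ref{flow}. Write $P_t=P_{C_t}$. It suffices to prove that
\begin{equation}\label{SR}
\lim_\Lambda\Pi_\Lambda x=R_{\vartheta(r)}x\qquad(x\in L_{r_0}\cap B),
\end{equation}
because $B$ and $r_0$ can be taken arbitrarily large.

Let $\varepsilon>0$ and $D=\diam B$. Choose $\theta\in(0,\frac13)$ with $\nu(3\theta)\le\delta(\dim X,\nu,\varepsilon)$. Then choose $\eta\in(0,\theta)$ with
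\[
\nu(\eta)+\sqrt{2D\nu(\eta)}\le\theta\varepsilon .
\]
There is a finite set $\Lambda_0\subset[r,r_0]$, containing $r$ and $r_0$, such that every point of $E\cap[0,\vartheta(r)]$ is within $\eta$ of $\vartheta(\Lambda_0)$. Let $\Lambda\supset\Lambda_0$. Levels above $r_0$ do not move $x$, so we discard them. Then $\Pi_\Lambda x$ is obtained by applying the maps $P_t$, $t\in\vartheta(\Lambda)$, in increasing order of $t$.

Let $t<t'$ be consecutive points of $\vartheta(\Lambda)$ with $t'-t>3\theta$. There are at most $1/\theta$ such pairs. The interval $(t+\eta,t'-\eta)$ misses $E$. So it lies in a component $(a,b)$ of $[0,1]\setminus E$ with $t\le a\le t+\eta$ and $t'-\eta\le b\le t'$. For $y\in C_t$, \eqref{pyth} gives
\[
d^2(P_by,P_{t'}y)\le d^2(y,C_{t'})-d^2(y,C_b)\le2D\nu(\eta),
\]
and therefore
\[
d(P_{t'}P_bP_ay,P_{t'}y)\le d(P_ay,y)+d(P_by,P_{t'}y)\le\theta\varepsilon .
\]
Since projections are nonexpansive, inserting $a$ and $b$ for all such pairs moves the final point by at most $\varepsilon$. By Lemma \ref{fill}, inserting further points of these intervals $[a,b]$ does not move it at all. In this way we reach a partition of $[0,\vartheta(r)]$ of mesh at most $3\theta$, whose steps have length at most $\nu(3\theta)$. Theorem \ref{flow}(ii) now gives $d(\Pi_\Lambda x,R_{\vartheta(r)}x)\le2\varepsilon$.
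\end{proof}

We call $(S_r)$ the descent flow of $f$. It is defined by the sub-level sets alone, and it does not stop at critical points.

\begin{theorem}\label{ppa}
Suppose that the assumptions of Theorem \ref{generation} hold. For every $B$, $r_0\ge r_*$ and $\varepsilon>0$ there is $\lambda>0$ such that each proximal sequence with $x_0\in L_{r_0}\cap B$ and step sizes $\lambda_k\le\lambda$ has the following properties.
\begin{itemize}
\item[(i)] $d(x_k,S_{f(x_k)}x_0)\le\varepsilon$ for all $k\ge0$.
\item[(ii)] The sequence converges strongly to a point $\bar x$. If $f(x_k)\to r_*$, then $d(\bar x,S_{r_*}x_0)\le\varepsilon$.
\item[(iii)] If $\inf_k\lambda_k>0$, then $\bar x$ is a critical point and $f(x_k)\to f(\bar x)$. If moreover $f$ is pseudo-convex, then $\bar x$ is a minimum point and $d(\bar x,S_{r_*}x_0)\le\varepsilon$.
\end{itemize}
\end{theorem}

\begin{proof}
A proximal sequence which starts at a minimum point is constant. So we may assume that Lemma \ref{fill} applies, and we keep the notation of the previous proof. Choose $\lambda$ with $2\lambda(r_0-r_*)\le\delta(\dim X,\nu,\varepsilon)^2$. Put $t_0=0$, and $t_k=\vartheta(f(x_k))$ for $k\ge1$. By Lemma \ref{resolvent}, the sequence $t_k$ is nondecreasing, $x_k=P_{t_k}x_{k-1}$, and all steps have length at most $\delta(\dim X,\nu,\varepsilon)$. Now (i) follows from Theorem \ref{flow}(ii) and \eqref{SR}.

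For $k<m$ and $z=P_{t_m}x_k$ we have $d(x_m,z)\le d(x_k,z)\le\nu(t_m-t_k)$. Since $t_k$ converges to some $\bar t$, the sequence $x_k$ is Cauchy. By (i), its limit satisfies $d(\bar x,R_{\bar t}x_0)\le\varepsilon$. If $f(x_k)\to r_*$, then $C_{\bar t}\subset\bigcap_kC_{t_k}=C_1$. Hence $R_{\bar t}x_0=R_1x_0=S_{r_*}x_0$, which proves (ii).

For (iii) we argue as in \cite[Theorem 3.7]{km}. Let $\bar\lambda=\inf_k\lambda_k$. Passing to the limit in the definition of $x_{k+1}$ gives
\[
\lim_kf(x_k)\le f(y)+\frac1{2\bar\lambda}d^2(\bar x,y),\qquad y\in X.
\]
The choice $y=\bar x$ and lower semicontinuity give $\lim_kf(x_k)=f(\bar x)$. The same inequality then shows that $\bar x$ is critical. The last assertion follows from (ii).
\end{proof}

\section{Examples}

The first example shows that the preceding results cannot be reduced to the rectifiable case, even for functions of the class considered in \cite{km}. A function $f$ is $1$-weakly convex if $s\mapsto f(\gamma(s))+s^2$ is convex along each unit speed geodesic $\gamma$.

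\begin{proposition}\label{rough}
There are a locally compact Hadamard space $X$ of dimension two and a Lipschitz, $1$-weakly convex and quasi-convex function $f:X\to[0,\frac12]$ with the following properties. The set $\Argmin f$ has nonempty interior, and for some $p\in X$ the curve $r\mapsto S_rp$ has infinite $\beta$-variation on every nondegenerate subinterval of $[0,\frac12]$, for every $\beta\ge1$.
\end{proposition}

\begin{proof}
Let $\varphi(v)=e^{1/v}$, which is decreasing and convex on $(0,\infty)$. Give $X_0=[0,1]\times(0,\infty)$ the length metric of $\varphi(v)^2du^2+dv^2$. Truncating $u$ to an interval is a nonexpansive map, and so is replacing $v$ by $\max\{v,c\}$ for $c>0$. Extend $\varphi|_{[c,\infty)}$ to a smooth, positive, decreasing and convex function on $\mathbb R$. The same formula then defines a complete metric on $\mathbb R^2$ of curvature $-\varphi''/\varphi\le0$. The set $[0,1]\times[c,\infty)$ is a nonexpansive retract both of this Hadamard manifold and of $X_0$. Hence $X_0$ is an increasing union of CAT(0) spaces, and its completion $X$ is a Hadamard space.

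The metric $d$ dominates the Euclidean metric. For $v,v'\le c$, a path between $(u,v)$ and $(u',v')$ either stays below the height $c$ or reaches it. Therefore
\begin{equation}\label{grushin}
\min\{|u-u'|\varphi(c),\,2c-v-v'\}\le d((u,v),(u',v'))\le2c+|u-u'|\varphi(c).
\end{equation}
It follows that $X$ is $[0,1]\times[0,\infty)$ with its usual topology.

Put $f(u,v)=\max\{u-\frac12,0\}$. This function is $1$-Lipschitz. Along a unit speed geodesic of $X_0$ the quantity $\varphi^2\dot u$ is constant and $\varphi|\dot u|\le1$. So $|\ddot u|\le2|\varphi'|/\varphi^2\le8e^{-2}<2$. Thus $f$ is $1$-weakly convex on $X_0$, and by continuity on $X$. The maps
\[
(u,v)\mapsto(\min\{u,\tfrac12+r\},v),\qquad 0\le r\le\tfrac12,
\]
are nonexpansive retractions onto the sets $L_r$, which are therefore convex. They satisfy the composition rule of Theorem \ref{flow}(i), and $r\mapsto L_r$ is Hausdorff continuous. By Theorem \ref{flow} they are the maps $S_r$.

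Take $p=(1,0)$, so that $S_rp=(\frac12+r,0)$. For $0<h\le1/e$, the choice $c=1/\log(1/h)$ in \eqref{grushin} gives $d(S_rp,S_{r+h}p)\ge1/\log(1/h)$. Summing over uniform partitions proves the assertion.
\end{proof}

\begin{remark}
In this example, a proximal sequence starting at $(1,v_0)$, $0<v_0\le1$, stays in $\{v\ge v_0\}$, where all critical points are minimum points. By Theorem \ref{ppa}, as a constant step size tends to zero these sequences approach a curve of length $\frac12e^{1/v_0}$. So their lengths have no bound independent of $v_0$ and of the step size. Consequently the inequality
\[
r\,d(x_k,x_{k-1})\le d^2(x_{k-1},\tilde x)-d^2(x_k,\tilde x),
\]
for a ball $B_r(\tilde x)$ contained in all the sets $L_{f(x_k)}$, does not hold in every Hadamard space. It appears in the proofs of \cite[Theorem 3.4 and Corollary 3.5]{km}, and we have not used it.
\end{remark}

The second example shows that Theorems \ref{contraction} and \ref{ppa} fail in infinite dimension, even for compact spaces.

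\begin{theorem}\label{hilbert}
There are a compact convex subset $X$ of a Hilbert space, an lsc quasi-convex function $f:X\to[0,1]$, and proximal sequences $(x^j_k)_{k\ge0}$ with constant step sizes $\lambda^{(j)}\to0$, with the following properties. The initial points $x_0^j$ converge as $j\to\infty$. Each sequence reaches a minimum point $\bar x^j$ in finitely many steps, but $\bar x^{2j}$ and $\bar x^{2j+1}$ have different limits. Moreover, the family $(L_{1-t})_{t\in[0,1]}$ has two distinct descent curves with the same initial point.
\end{theorem}

\begin{proof}
\emph{Step 1: the points.} Let $V:\mathbb R\to L^2(\mathbb R)$ be a curve of translated Gaussians with $\langle V(s),V(t)\rangle=e^{-(s-t)^2}$. Put $\psi(u)=ue^{-u^2}$ and $c=\psi(4)$. Then
\begin{equation}\label{psi}
\sum_{m=1}^M\psi(2^m\tau)\ge c\min\{1,2^M\tau\},\qquad 0\le\tau\le2 .
\end{equation}
Indeed, the last term suffices if $2^M\tau\le1$, and otherwise some $2^m\tau$ lies in $(1,4]$. Fix an integer $K\ge30/c$, and define $\eta>0$ by $\eta^2=c/(1000K)$. The indices $i,j$ range over the integers $\ge j_0$, where $j_0$ is large. Put $M_j=2^j$, $h_j=2^{-M_j}/K$ and
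\[
b_{jm}=\begin{cases}m,&1\le m\le M_j/2,\\ 1/M_j,&M_j/2<m\le M_j,\\0,&m>M_j.\end{cases}
\]
In the Hilbert space $\mathbb R\oplus\ell^2(L^2(\mathbb R))$ define
\[
w_j(t)=\big(2^{-m/2}b_{jm}V(2^mt)\big)_{m\ge1},\qquad\xi_j(t)=\big((-1)^j\eta t,\,w_j(t)\big).
\]
For $0\le k\le1/h_j$ let $x_k^j=\xi_j((k+\frac1{20})h_j)$, and give this point the label $kh_j$.

Up to an additive constant depending only on $i$ and $j$, the quantity $\|w_i(s)-w_j(t)\|^2$ equals $A_{ij}(|t-s|)$, where
\[
A_{ij}(\tau)=2\sum_m2^{-m}b_{im}b_{jm}\big(1-e^{-4^m\tau^2}\big),\qquad A_{ij}'(\tau)=4\sum_mb_{im}b_{jm}\psi(2^m\tau).
\]
The constant is zero for $i=j$. If $i\ne j$, then $b_{im}b_{jm}\ge\frac12$ for $m\le\min\{M_i,M_j\}$. By \eqref{psi}, for $0\le\tau\le2$,
\begin{align}
A'_{ij}(\tau)&\ge2c\min\Big\{1,\frac{\tau}{K\max\{h_i,h_j\}}\Big\}\qquad(i\ne j),\label{cross}\\
A'_{jj}(\tau)&\ge4cM_j^{-2}\min\{1,2^{M_j}\tau\}.\label{own}
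\end{align}

\emph{Step 2: two inequalities.} Fix $j$, and write $h=h_j$, $M=M_j$, $x_k=x_k^j$, $A=A_{jj}$. For large $j_0$ we have $W:=\sum_m2^mb_{jm}^2\le3\cdot2^M/M^2$. So
\begin{equation}\label{step}
A(h)\le2Wh^2\le\frac{6h}{KM^2}.
\end{equation}
The number $a^2:=\|x_{k+1}-x_k\|^2=A(h)+\eta^2h^2$ does not depend on $k$, and $a^2/h\to0$ as $j\to\infty$. For $0\le k<1/h$ consider the affine function
\[
\Gamma_k(z)=\|z-x_k\|^2-\|z-x_{k+1}\|^2 .
\]
We claim that every point $z$ with label $\ell$ satisfies
\begin{equation}\label{gain}
\Gamma_k(z)\ge a^2\ \text{ if }\ell>(k+\tfrac35)h,\qquad\Gamma_k(z)\ge\tfrac52a^2\ \text{ if }\ell>(k+1)h .
\end{equation}

Clearly $\Gamma_k(x_{k+1})=a^2$. For $l\ge1$,
\[
\Gamma_k(x_{k+1+l})=A((l+1)h)-A(lh)+(2l+1)\eta^2h^2 .
\]
If $2^M(l+1)h\le\frac14$, then $A'(\tau)\ge4e^{-1/16}W\tau$ on $[lh,(l+1)h]$. By \eqref{step}, the increment of $A$ is then at least $3e^{-1/16}A(h)\ge\frac52A(h)$. Otherwise $2^Mlh\ge\frac18$. By \eqref{own} and \eqref{step}, the increment is then at least $ch/(2M^2)\ge\frac52A(h)$. This proves \eqref{gain} for the points of the $j$-th sequence.

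Now let $z$ belong to the $i$-th sequence, $i\ne j$, and let $\ell>(k+\frac35)h$. Put $\tau=\ell+\frac1{20}h_i-(k+\frac1{20})h$. Then $\frac{11}{20}h+\frac1{20}h_i<\tau\le2$. Hence $|\tau-h|\le\tau-\frac h{10}$ and $\tau-\frac h{10}\ge\frac1{20}\max\{h,h_i\}$. By \eqref{cross}, the second component contributes to $\Gamma_k(z)$ the amount
\[
A_{ij}(\tau)-A_{ij}(|\tau-h|)\ge A_{ij}(\tau)-A_{ij}(\tau-\tfrac h{10})\ge\frac{ch}{100K}.
\]
The first component contributes at least $-5\eta^2h=-ch/(200K)$. Thus $\Gamma_k(z)\ge ch/(200K)\ge\frac52a^2$ if $j_0$ is large, and the claim is proved.

\medskip
\emph{Step 3: the function.} For $0\le t\le1$ let $D_t$ be the closed convex hull of the points with label at least $t$, and let $X=D_0$. For each $m$, the $m$-th components of the labeled points lie in a compact set of vectors of norm at most $m2^{-m/2}$. These bounds are square summable, so $X$ is compact. Put
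\[
\pi(z)=\sup\{t\in[0,1]:z\in D_t\},\qquad f=1-\pi .
\]
For $0<t\le1$ we have $L_{1-t}=\bigcap_{s<t}D_s$, so $f$ is lsc and quasi-convex. Since $\Gamma_k$ is affine and continuous, \eqref{gain} holds for every $z\in X$, with $\ell=\pi(z)$.

We show that, for $0\le k<1/h$ and $z\in X$,
\begin{equation}\label{proxineq}
\|z-x_k\|^2\ge\tfrac52a^2\big(\pi(z)/h-k-\tfrac35\big).
\end{equation}
This is trivial if $\pi(z)\le kh$. Otherwise write $\pi(z)/h=k+l+\beta$, with an integer $l\ge0$ and $0<\beta\le1$. If $\beta\le\frac35$, then
\[
\|z-x_k\|^2\ge\sum_{k\le m<k+l}\Gamma_m(z)\ge\tfrac52la^2 .
\]
If $\beta>\frac35$, we may add the term $\Gamma_{k+l}(z)\ge a^2$ to the sum. In both cases \eqref{proxineq} follows.

Put $\lambda^{(j)}=5a^2/(4h)$, which tends to zero. By \eqref{proxineq},
\[
f(z)+\frac{\|z-x_k\|^2}{2\lambda^{(j)}}\ge1-(k+\tfrac35)h\ge f(x_{k+1})+\frac{a^2}{2\lambda^{(j)}},
\]
where the second inequality uses $f(x_{k+1})\le1-(k+1)h$. Hence $x_{k+1}\in J_{\lambda^{(j)}}x_k$. The last point $\bar x^j=x_{1/h}$ satisfies $f(\bar x^j)=0$, and we continue the sequence by repeating it.

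Finally, $w_j$ converges uniformly to the continuous curve $w(t)=(m2^{-m/2}V(2^mt))_{m\ge1}$. So $x_0^j\to(0,w(0))$, while $\bar x^{2j}\to(\eta,w(1))$ and $\bar x^{2j+1}\to(-\eta,w(1))$. The points $(\pm\eta t,w(t))$ are the limits of $x^j_{\lfloor t/h_j\rfloor}$ along even and odd $j$. They belong to $L_{1-t}$ by lower semicontinuity. If $z\in L_{1-t}$, then $\Gamma_k(z)\ge0$ whenever $(k+1)h\le t$, by \eqref{gain}. Passing to the limit gives \eqref{fejer} with $\delta=0$. Thus $t\mapsto(\pm\eta t,w(t))$ are two descent curves starting at $(0,w(0))$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{bac1} M. Ba\v c\'ak, \emph{The proximal point algorithm in metric spaces}, Israel J. Math. 194 (2013), 689--701.

\bibitem{bac2} M. Ba\v c\'ak, \emph{Convex Analysis and Optimization in Hadamard Spaces}, De Gruyter, Berlin, 2014.

\bibitem{bn} I. D. Berg and I. G. Nikolaev, \emph{Quasilinearization and curvature of Aleksandrov spaces}, Geom. Dedicata 133 (2008), 195--218.

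\bibitem{bh} M. R. Bridson and A. Haefliger, \emph{Metric Spaces of Non-Positive Curvature}, Springer, Berlin, 1999.

\bibitem{bgp} Yu. Burago, M. Gromov and G. Perelman, \emph{A. D. Alexandrov spaces with curvature bounded below}, Russian Math. Surveys 47 (1992), no. 2, 1--58.

\bibitem{cl} P.-E. Caprace and A. Lytchak, \emph{At infinity of finite-dimensional CAT(0) spaces}, Math. Ann. 346 (2010), 1--21.

\bibitem{dddl} A. Daniilidis, G. David, E. Durand-Cartagena and A. Lemenant, \emph{Rectifiability of self-contracted curves in the Euclidean space and applications}, J. Geom. Anal. 25 (2015), 1211--1239.

\bibitem{ddl} A. Daniilidis, D. Drusvyatskiy and A. S. Lewis, \emph{Orbits of geometric descent}, Canad. Math. Bull. 58 (2015), 44--50.

\bibitem{ds} A. Daniilidis and D. Salas, \emph{Steepest geometric descent for regularized quasiconvex functions}, arXiv:2310.01364.

\bibitem{hw} W. Hurewicz and H. Wallman, \emph{Dimension Theory}, Princeton University Press, 1941.

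\bibitem{km} H. Khatibzadeh and V. Mohebbi, \emph{Proximal point algorithm for quasi-convex minimization problems in metric spaces}, arXiv preprint, November 2016.

\bibitem{kl} B. Kleiner, \emph{The local structure of length spaces with curvature bounded above}, Math. Z. 231 (1999), 409--456.

\bibitem{loz} N. Lebedeva, S. Ohta and V. Zolotov, \emph{Self-contracted curves in spaces with weak lower curvature bound}, arXiv:1902.01594.

\bibitem{lmv} M. Longinetti, P. Manselli and A. Venturi, \emph{On steepest descent curves for quasi convex families in $\mathbb R^n$}, Math. Nachr. 288 (2015), 420--442.

\bibitem{ly} A. Lytchak, \emph{Rigidity of spherical buildings and joins}, Geom. Funct. Anal. 15 (2005), 720--752.

\bibitem{mp} P. Manselli and C. Pucci, \emph{Maximum length of steepest descent curves for quasi-convex functions}, Geom. Dedicata 38 (1991), 211--227.

\bibitem{mar} B. Martinet, \emph{R\'egularisation d'in\'equations variationnelles par approximations successives}, Rev. Fran\c caise Informat. Recherche Op\'erationnelle 4 (1970), 154--158.

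\bibitem{may} U. F. Mayer, \emph{Gradient flows on nonpositively curved metric spaces and harmonic maps}, Comm. Anal. Geom. 6 (1998), 199--253.

\bibitem{mor} J. J. Moreau, \emph{Evolution problem associated with a moving convex set in a Hilbert space}, J. Differential Equations 26 (1977), 347--374.

\bibitem{oh} S. Ohta, \emph{Self-contracted curves in CAT(0)-spaces and their rectifiability}, arXiv:1711.09284.

\bibitem{ro} R. T. Rockafellar, \emph{Monotone operators and the proximal point algorithm}, SIAM J. Control Optim. 14 (1976), 877--898.

\end{thebibliography}

\end{document}
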